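# Loss Spikes of Expectigrad and Adam: A Universal Power Law for Least Squares with Long Memory and Small Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectigrad normalizes its steps by an arithmetic mean in order to withstand rare, large gradients. We prove that Expectigrad (without its sparsity counter) and Adam produce such gradients themselves, from bounded data, and we find their law. The setting is minibatch least squares in any dimension, with non-collinear features, a constant learning rate, and either momentum or a batch size of at least two. Let the memory $\tau$ of the normalizer tend to infinity while nondegenerate label noise vanishes as $\sigma^2=\tau^{-\kappa+o(1)}$. Suppose the learning rate is large enough relative to the denominator constant. Then, with high probability over a long window (randomly placed for Adam), the fraction of steps with excess loss above $u$ is $(u/\sigma^2)^{-1/(1+\kappa)}\tau^{o(1)}$, from $u=\sigma^2$ to nearly $u=\tau$. The exponent does not depend on the data, dimension, batch size, momentum or learning rate. The stepsizes are limited by stability of the moment of order $2/(1+\kappa)$, which is mean-square stability only when $\kappa=0$. For $\kappa>0$, a bounded number of minibatches supply almost the entire sum of squared gradients, while the median loss stays $O(\sigma^2)$.

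## 1 Introduction

Rare, large gradients are central to the theory of adaptive methods. Reddi et al. (2018) used them to make Adam (Kingma & Ba, 2015) diverge, and Zhang et al. (2020) proposed heavy-tailed gradients as the reason adaptive methods beat SGD on attention models. Daley & Amato (2020) designed Expectigrad to be robust to them by replacing the exponential moving average (EMA) with an arithmetic mean. In these accounts, large gradients belong to the problem and the optimizer must cope with them.

The optimizer also chooses where gradients are evaluated. When gradients are small, the normalizer decays and stepsizes grow until the iteration becomes unstable. The regret bound of Daley & Amato excludes this feedback by requiring $\alpha\le\epsilon/L$, where $\alpha$ is the learning rate, $\epsilon$ the denominator constant and $L$ the smoothness constant. Their default values give $\alpha/\epsilon=10^5$.

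For full-batch training, this feedback is known as the adaptive edge of stability (Cohen et al., 2022). With minibatches it is not clear where the edge should be, because each moment of the iterates has its own stability threshold. Which threshold does an adaptive method select, and what do its gradients look like there?

We answer both questions for least squares with bounded data, in the limit of long memory $\tau$ and small label noise $\sigma$, with $\sigma$ at least an inverse power of $\tau$. The memory is the number of steps for Expectigrad and $1/(1-\beta_2)$ for Adam. Under the nondegeneracy assumptions of Section 2, and for large enough $\alpha/\epsilon$, the selected moment has order

$$\theta^*=\lim\frac{2\log\tau}{\log(\tau/\sigma^2)}. \tag{1}$$

To logarithmic accuracy, the losses along a single run follow a power law with exponent $\theta^*/2$. When $\theta^*<2$, the median loss is $O(\sigma^2)$, the mean loss has order $1$, and the largest loss has order $\tau$. The arithmetic mean is then dominated by a few of its terms. We make no assumption that the iterates or gradients are bounded, or that the preconditioner converges.

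## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm. Squares, roots and quotients of vectors are taken componentwise. The symbols $O_P$ and $o_P$ denote orders in probability.

A sample consists of a feature vector $a\in\mathbb R^d$ and a label $\langle a,x^*\rangle+\sigma\zeta$, where $\sigma\in[0,1]$. Each step draws $b$ independent samples. The minibatch gradient of the squared loss and the excess loss are

$$g_t=H_t(x_{t-1}-x^*)-\sigma\xi_t,\qquad f(x)=\tfrac12\mathbb E\langle a,x-x^*\rangle^2,$$

where $H_t$ and $\xi_t$ are the minibatch averages of $aa^\top$ and $\zeta a$. The momentum constant is $\beta\in[0,1)$. The following assumptions hold throughout.

**Assumption 1.** The pair $(a,\zeta)$ is bounded, and $a$ is not confined to a line through the origin.

**Assumption 2.** $\mathbb E[\zeta a]=0$, and $\mathbb E[\zeta^2\mid a]>0$ almost surely.

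**Assumption 3.** $\beta>0$ or $b\ge2$.

These cover streaming data, finite training sets with nonzero residuals, and overparameterized linear models with fresh label noise. Appendix A derives four lemmas from them.

## 3 Algorithm

Fix $\alpha,\epsilon>0$. For $\beta_2\in(0,1]$, define

$$\tau_t=\sum_{k=0}^{t-1}\beta_2^k,\qquad v_t=\frac1{\tau_t}\sum_{k=1}^t\beta_2^{t-k}g_k^2,\qquad P_t=\operatorname{diag}\Big(\frac{\alpha}{\epsilon+\sqrt{v_t}}\Big).$$

The update is $x_t=x_{t-1}-m_t/(1-\beta^t)$. All buffers start at zero, and the momentum takes one of two forms:

$$\text{outer: } m_t=\beta m_{t-1}+(1-\beta)P_tg_t,\qquad\quad \text{inner: } m_t=P_t\tilde m_t,\quad \tilde m_t=\beta\tilde m_{t-1}+(1-\beta)g_t .$$

Inner momentum with $\beta_2<1$ is Adam, including its bias corrections. Outer momentum with $\beta_2=1$ is Expectigrad, with its count of nonzero gradients replaced by $t$, as in the proofs of Daley & Amato. This replacement changes nothing if the features have no zero entries, $\sigma>0$, and $\zeta$ has a density given $a$. Theorems 1 and 2 allow either momentum with either average.

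**The limit.** We fix the data distribution and $b,x_0,\alpha,\epsilon,\beta$. We consider a sequence of runs along which $\sigma$ may vary and the memory $\tau$ tends to infinity. Each run is observed in a window $W_K=\{t:T_K<t\le T\}$, where $K\ge2$ is fixed.

- *Arithmetic mean:* $\beta_2=1$, $T=\tau$, and $T_K=\lceil T/K\rceil$.
- *EMA:* $\beta_2=1-1/\tau$ and $T_K=T-\lceil\tau\log K\rceil$. The endpoint $T$ is uniform on $\{\bar T+1,\dots,2\bar T\}$ and independent of the data, where $\bar T/\tau\to\infty$.

In both cases the window has length of order $\tau$, and the gradients before it have total weight $1/K+o(1)$ in $v_T$.

**The frozen method.** Let $V$ be the span of the support of $a$, and let $\pi$ be the orthogonal projection onto $V$. The state of the method is $w_t=(\pi(x_t-x^*),\pi m_t)$, with the second entry omitted if $\beta=0$. For a positive diagonal matrix $P$, let $\bar P=\pi P|_V$. Holding the preconditioner at $P$ gives the recursion

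$$m'=\beta m+(1-\beta)\bar P(H_tx-\sigma\xi_t),\qquad x'=x-m'. \tag{2}$$

Let $A(P,H_t)$ be its linear part, and let $\Pi_n=A(P,H_n)\cdots A(P,H_1)$. The *stability index* of $P$ is

$$\theta(P)=\sup\big(\{0\}\cup\{q>0:\mathbb E\|\Pi_n\|^q\to0\}\big)\in[0,\infty].$$

The edge of mean-square stability is the level set $\theta=2$. The largest possible preconditioner is $P_{\max}=(\alpha/\epsilon)I$. Lemma 3 shows that $\theta$ is continuous and that $\theta(P_{\max})\to0$ as $\alpha/\epsilon\to\infty$.

Assumption 3 is needed for this continuity. If $\beta=0$, $b=1$ and the features lie in $\{\pm1\}^d$, then $\theta(rI)$ jumps from $\infty$ to $0$ at $r=2/d$.

## 4 Comparison with related methods

### 4.1 Fixed stepsizes

Recursion (2) is a random affine recursion. Under suitable conditions its stationary law has a power tail of index $\theta(P)$ (Kesten, 1973; Guivarc'h & Le Page, 2016). Gürbüzbalaban et al. (2021) and Hodgkinson & Mahoney (2021) used this to explain heavy tails in SGD, and theirs are the closest earlier results. There, the index depends on the stepsize, batch size and data. We show that an adaptive method reverses this dependence: its memory and the noise level determine the index, and its stepsizes move until they realize it.

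Stability of SGD has been studied both in mean square (Wu et al., 2018; Mulayoff & Michaeli, 2024) and through Lyapunov exponents (Chemnitz & Engel, 2025). These correspond to the endpoints $2$ and $0$ of (1). Gess & Heydecker (2026) estimate the probability of a spike of SGD in a shallow network, and Tian & Paquette (2026) obtain spikes from heavy-tailed inputs.

### 4.2 Adaptive stepsizes

Cohen et al. (2025) give a heuristic, empirically accurate description of full-batch adaptive methods at the edge of stability. Fong & Yang (2026) prove a restoring feedback for full-batch Adam, including on rank-one and diagonal quadratics. The minibatch edge has been examined experimentally for SGD (Andreyev & Beneventano, 2024) and for Adam with a frozen preconditioner (Meterez et al., 2026). Lavie et al. (2026) study it in a mean-field model of normalized SGD.

The idea that adaptation can create power laws appears in models of adaptive control (Eurich & Pawelzik, 2005; Patzelt et al., 2007). To our knowledge, formula (1) is new, as is a proof of a power law along the trajectory of a coordinatewise adaptive method.

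## 5 Convergence analysis

Let $\ell_t=f(x_{t-1})$ be the loss at the point where $g_t$ is evaluated, and let

$$N(u)=\#\{t\in W_K:\ell_t>u\}.$$

Our first result places no restriction on $\alpha$ or $\epsilon$.

**Theorem 1.** *(Upper Bounds at Every Learning Rate.) Under Assumptions 1–3 and in the limit of Section 3, fix $K\ge2$ and $0<p<p'$. For any thresholds $u>0$ with $\sigma^2\le u\le\tau$,*

$$N(u)=O_P\big(\tau(\sigma^2/u)^p+(\tau/u)^{p'}\big).$$

*Moreover, $\sum_{t\in W_K}\ell_t=O_P(\tau)$, and the median of $\ell_t$ over $W_K$ is $O_P(\sigma^2+\tau^{-r})$ for every $r>0$.*

The proof is in Appendix B. Our main result shows that these bounds on the spikes are attained.

**Theorem 2.** *(Universal Law of Loss Spikes.) Under Assumptions 1–3 and in the limit of Section 3, suppose that $\sigma\to0$ and $\sigma^2=\tau^{-\kappa+o(1)}$ with $0\le\kappa<\infty$. Let $\theta^*=2/(1+\kappa)$, and assume $\theta(P_{\max})<\theta^*$. For every $\eta\in(0,1)$ and every sufficiently large $K$, there are constants $c>0$ and $J$ such that, for all sufficiently late runs, the following hold with probability at least $1-\eta$.*

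*(a) For all $s\in[0,1-\eta]$,*
$$\tau^{1-s-\eta}\le N\big(\sigma^2(\tau/\sigma^2)^s\big)\le\tau^{1-s+\eta}.$$

*(b) At most $\tau^{1-c}$ steps of $W_K$ have $\theta(P_t)<\theta^*-\eta$, and at least $\tau^{1-\eta}$ consecutive steps have $|\theta(P_t)-\theta^*|\le\eta$.*

*(c) $\sum_{t\in W_K}\ell_t\ge c\tau$. If $\kappa>0$, then also $\max_{t\in W_K}\ell_t\ge c\tau$, and the $J$ largest terms of $\sum_{t\in W_K}|g_t|^2$ make up at least a fraction $1-\eta$ of that sum.*

Appendix C contains the proof, whose mechanism is as follows. At index $\theta$, the state takes about $(\tau/\sigma^2)^{\theta/2}$ steps to climb from the noise level $\sigma$ to the level $\sqrt\tau$, where a single gradient changes the normalizer. If $\theta<\theta^*$, this happens in far fewer than $\tau$ steps, so the preconditioner cannot remain there. If $\theta>\theta^*$, the gradients are too small to replenish the normalizer, and the stepsizes grow.

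Part (b) describes a barrier and does not assert that $\theta(P_t)$ converges. For $\kappa>0$, the method spends long stretches beyond the mean-square edge, and by part (c) a single minibatch can change its stepsizes by a constant factor. Theorems 1 and 2 also expose a limitation of average-regret bounds: the average loss stays of order one even though the median loss tends to zero.

The spikes also occur on a single fixed problem with no label noise.

**Theorem 3.** *(Expectigrad under Exact Interpolation.) Under Assumptions 1–3, run Expectigrad with $\sigma=0$, $\beta>0$ and $f(x_0)>0$. Suppose the frozen method at $P_{\max}$ is expanding: for some $n$, $\mathbb E\log|\Pi_nw|>0$ for every unit vector $w$. Then all conclusions of Theorem 2(c) hold, and almost surely*
$$\limsup_{t\to\infty}f(x_t)/t>0.$$

Appendix D proves this and verifies the hypothesis when all inner products of features exceed a positive constant and $\alpha/\epsilon$ is large. On the same problem, Theorem 1 shows that for any $r,\eta>0$, all but $O_P(T^\eta)$ steps of $W_K$ have loss at most $T^{-r}$.

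## 6 Conclusion

On least squares with long memory, small noise and large $\alpha/\epsilon$, normalizing by a mean of squared gradients generates heavy tails from bounded data. The arithmetic mean and the EMA obey the same law, with an exponent set by memory and noise alone.

Our results are asymptotic, and how quickly the limit is approached may depend on the data and hyperparameters. We have run no experiments and prove nothing about nonlinear networks. The results suggest testing whether heavy tails observed in such networks change with $\beta_2$ in the direction that (1) predicts.

## A Lemmas from Assumptions 1–3

From now on $x^*=0$. The constants $c,C>0$ may depend on the fixed quantities of Section 3 and on the parameters of the statement being proved. They never depend on $\sigma$, $\beta_2$ or $T$.

**Lemma 1.** *For each $P$, the state space is a direct sum of subspaces, called blocks, that are invariant under $A(P,H)$ for every $H$ in the support of $H_1$. For each block $j$ and each $q>0$, there is $\lambda_j(q)>0$ such that*
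$$c\,\lambda_j(q)^n|w|^q\le\mathbb E|\Pi_nw|^q\le C\lambda_j(q)^n|w|^q \tag{3}$$
*for all $n$ and all $w$ in the block. The function $\lambda_j(q)^{1/q}$ is nondecreasing and equals $1$ at most once.*

Call $q$ *regular* for $P$ if $q\ne\theta(P)$ and no $\lambda_j(q)$ equals $1$. All but finitely many $q$ are regular. If $q<\theta(P)$, then every $\lambda_j(q)<1$. If $q>\theta(P)$ is regular, then some $\lambda_j(q)>1$.

A *$\delta$-chain at $P$* is an adapted sequence in which $w_t$ differs from the image of $w_{t-1}$ under (2) by at most $\delta(|w_{t-1}|+\sigma)$.

**Lemma 2.** *Let $q$ be regular for $P$. There are $\delta,C>0$ such that every $\delta$-chain at $P$ satisfies the following, conditionally on the past at time $0$.*

*(i) If $q<\theta(P)$, then $\mathbb E\sum_{t=0}^L|w_t|^q\le C(|w_0|^q+L\sigma^q)$ for every $L$.*

*(ii) If $q>\theta(P)$, $U\ge\sigma$, and $t_U=\min\{t\ge0:|w_t|>U\}$, then $\mathbb E\sum_{t<t_U}(|w_t|+\sigma)^q\le CU^q$. In particular, $\mathbb E\,t_U\le C(U/\sigma)^q$ when $\sigma>0$.*

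**Lemma 3.** *The function $\theta$ is continuous with values in $[0,\infty]$, and $\theta(rI)\to0$ as $r\to\infty$.*

**Lemma 4.** *Let $S_t=1+\|v_t\|_1$. For all $\beta_2$ sufficiently close to $1$ and all $T$, we have $\sum_{t\le T}\mathbb E\sqrt{S_t}\le CT$. If $\beta_2=1$, then also $\mathbb E\sqrt{S_T}\le C$.*

### A.1 Proof of Lemma 1

**Blocks.** Join two nonzero points $a,a'$ of the feature support if $a^\top Pa'\neq0$. Let $\mathcal A_j$ be the connected components and $V_j$ their spans. The $V_j$ are orthogonal for the inner product given by $P$, so $V=\bigoplus_jV_j$. Each $\mathcal A_j$ is relatively open in the support and so has positive probability.

Put $X_j=\bar PV_j$. For $a\in\mathcal A_j$, the map $\bar Paa^\top$ preserves $X_j$ and annihilates the other $X_k$. The blocks are $X_j$ if $\beta=0$ and $X_j\times X_j$ if $\beta>0$. We now fix one block and restrict all matrices to it.

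**Irreducibility.** Each $aa^\top$ is in the support of $H_1$. Multiplying the maps $\bar Paa^\top$ along paths gives a nonzero multiple of $\bar Paa'^\top$ for all $a,a'\in\mathcal A_j$. Hence the maps $\bar PH$ generate the full algebra of linear maps of $X_j$. They are not all equal, as we see by comparing $aa^\top$ and $a'a'^\top$ with $a\in\mathcal A_j$ and $a'$ not parallel to $a$. For $\beta=0$, it follows that the matrices $A=I-\bar PH$ have no common nontrivial invariant subspace.

For $\beta>0$, use the coordinates $(x,x+m)$ and put $\Gamma=(1+\beta)I-(1-\beta)\bar PH$. Then

$$A=\begin{pmatrix}\Gamma&-\beta I\\ I&0\end{pmatrix},\qquad A+\beta A^{-1}=\begin{pmatrix}\Gamma&0\\0&\Gamma\end{pmatrix},\qquad\det A=\beta^{\dim X_j}.$$

A nontrivial invariant subspace must therefore have the form $\{(sx,s'x):x\in X_j\}$. Invariance under $A$ forces $ss'\ne0$ and $s'(s\Gamma-\beta s'I)=s^2I$. This is impossible because $\Gamma$ is not constant.

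**Moments.** We use the standard eigenfunction construction (see Guivarc'h & Le Page, 2016). By irreducibility, $\mathbb E|A^\top y|^q>0$ for every unit vector $y$. The Schauder–Tychonoff theorem then gives a probability measure $\mu$ on the sphere and a number $\lambda(q)>0$ such that

$$\int\mathbb E\Big[|A^\top y|^q\,h\Big(\frac{A^\top y}{|A^\top y|}\Big)\Big]\mu(dy)=\lambda(q)\int h\,d\mu$$

for all continuous $h$. The function $\varphi_q(w)=\int|\langle y,w\rangle|^q\mu(dy)$ satisfies $\mathbb E\varphi_q(Aw)=\lambda(q)\varphi_q(w)$. Its zero set is a proper invariant subspace, hence $\{0\}$. So $\varphi_q(w)$ is comparable to $|w|^q$, which proves (3). Monotonicity of $\lambda(q)^{1/q}$ follows from monotonicity of $L^q$ norms.

**At most one root.** Suppose $\lambda(q)=\lambda(q')=1$ with $q<q'$. Put $\psi=\varphi_q^{q'/q}$. Let $Z$ be the set of $w\neq0$ at which $\psi/\varphi_{q'}$ attains its maximum $D$. For $w\in Z$, Jensen's inequality gives

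$$D\varphi_{q'}(w)=\psi(w)\le\mathbb E\psi(Aw)\le D\,\mathbb E\varphi_{q'}(Aw)=D\varphi_{q'}(w).$$

Both inequalities are equalities. Hence $\varphi_q(Aw)=\varphi_q(w)$ and $Aw\in Z$ for every $A$ in the support. By irreducibility $Z$ spans the block, so all products are uniformly bounded. Applying (3) on $Z$ shows that $\lambda\equiv1$. We may therefore repeat the argument with $(q,q')=(2,4)$. The positive definite quadratic form $\varphi_2$ is then preserved on an invariant spanning set $Z$.

Suppose $\beta>0$. The quadratic forms that agree with $\varphi_2$ on $Z$ form a finite-dimensional affine space. Composition with $A$ maps this space injectively into itself, hence onto itself. Thus $\varphi_2(A^{-n}w)=\varphi_2(w)$ on $Z$, and the powers $A^{-n}$ are bounded. This contradicts $0<\det A<1$. (Compare the results of Protasov & Voynov, 2017, on semigroups of constant spectral radius.)

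Suppose $\beta=0$, so that $b\ge2$. Each $A$ is self-adjoint for the norm $|x|_*^2=\langle x,\bar P^{-1}x\rangle$ and has bounded powers, so it is nonexpansive. If $w$ minimizes $|w|_*^2/\varphi_2(w)$ on $Z$, then $|Aw|_*=|w|_*$, and $Aw$ is another minimizer. The minimizers span the block, so $A^2=I$.

Every eigenvalue of $\bar PH$ on $X_j$ is therefore $0$ or $2$. In particular $a^\top Pa=2$ on $\mathcal A_j$. Take $a\in\mathcal A_j$, a nonzero support point $a'$ not parallel to it, and $H=(aa^\top+(b-1)a'a'^\top)/b$. If $a'\in\mathcal A_j$, then $\bar PH$ has rank $2$ and trace $2$ on $X_j$. Otherwise it has trace $2/b$. Both cases are contradictions. ∎

### A.2 Proof of Lemma 2

Let $\bar w_n$ follow (2) exactly from $w_0$. Write $w=w^-+w^+$, where $w^-$ collects the blocks with $\lambda_j(q)<1$ and $w^+$ the others. Expanding the recursion and summing a geometric series using (3) gives, for some $\lambda_-<1$,

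$$\mathbb E|\bar w_n^-|^q\le C\lambda_-^n|w_0^-|^q+C\sigma^q. \tag{4}$$

Here we use Minkowski's inequality for $q\ge1$ and subadditivity for $q<1$.

For a lower bound, consider the $V_j$-component $g^{(j)}$ of the gradient at $x\in X_j$. It is an average of independent copies of $\mathbf 1\{a\in\mathcal A_j\}(\langle a,x\rangle-\sigma\zeta)a$. If it is almost surely constant, so is each copy, and the constant is zero by Assumption 1. Since the sum of the $V_j$ is direct, Assumption 2 gives $\mathbb E[\mathbf 1\{a\in\mathcal A_j\}\zeta a]=0$. Taking expectations therefore yields $x=0$, and then Assumption 2 yields $\sigma=0$. By homogeneity and compactness, an independent copy $\hat g^{(j)}$ satisfies

$$\mathbb E|g^{(j)}-\hat g^{(j)}|^q\ge c(|x|+\sigma)^q .$$

Resample the minibatch at step $i\in\{1,2\}$ and keep the others. The two versions of $\bar w_n$ have the same law. In block $j$, their difference is the product of the later matrices applied to a vector of norm at least $c|g_i^{(j)}-\hat g_i^{(j)}|$. By (3),

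$$\mathbb E|\bar w_n^{(j)}|^q\ge c\lambda_j(q)^n\,\mathbb E(|\bar x_{i-1}^{(j)}|+\sigma)^q\qquad(n\ge2).$$

The identity $\beta m_0=x_0-\bar x_1-(1-\beta)\bar Pg_1$ gives $|w_0^{(j)}|\le C(|x_0^{(j)}|+|\bar x_1^{(j)}|+\sigma)$. In case (ii) we conclude that, for some $\lambda_+>1$,

$$\mathbb E|\bar w_n^+|^q\ge c\lambda_+^n(|w_0^+|+\sigma)^q. \tag{5}$$

Let $Y(w)=|w^+|^q-|w^-|^q$. For fixed $n$ and $\delta\le1$, a $\delta$-chain satisfies $|w_n-\bar w_n|\le C_n\delta(|w_0|+\sigma)$. Choose $n$ large in (4) and (5), and then choose $\delta$ small. Homogeneity and uniform continuity give

$$\text{(i)}\quad\mathbb E|w_n|^q\le\tfrac12|w_0|^q+C\sigma^q,\qquad\text{(ii)}\quad\mathbb EY(w_n)-Y(w_0)\ge c(|w_0|+\sigma)^q .$$

The same inequalities hold conditionally from each time $kn$. Within $n$ steps, $|w_t|+\sigma$ grows by at most a constant factor. Iterating the first inequality proves (i).

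For (ii), we may assume $|w_0|\le U$. Sum the second inequality over those $k\le k_0$ with $kn<t_U$. The left side telescopes to at most $CU^q$, because the final state is at most $n$ steps after a state of norm at most $U$. Now let $k_0\to\infty$. ∎

### A.3 Proof of Lemma 3

If $P'$ is close to $P$, the frozen method at $P'$ is a $\delta$-chain at $P$. For $q<\theta(P)$, Lemma 2(i) with $\sigma=0$ then gives $\theta(P')\ge q$.

Now let $q>\theta(P)$ be regular, and run the frozen method at a nearby $P'$ with $\sigma=1$ and $w_0=0$. Lemma 2(ii) gives $\Pr(t_U\le CU^q)\ge\frac12$ for all $U\geq1$. If $\theta(P')>q'>q$, then Lemma 2(i) at $P'$ bounds this probability by $C'U^{q-q'}$, which is impossible for large $U$. Hence $\theta(P')\le q$, and $\theta$ is continuous.

Finally, fix a nonzero support point $a$. As $r\to\infty$, the matrix $A(rI,aa^\top)/r$ tends to a rank-one matrix with a nonzero eigenvalue. All matrices near this limit preserve a narrow double cone around its eigenvector, and multiply norms in that cone by at least $c$. For large $r$, the matrix $A(rI,H_1)/r$ is this close with probability at least some $p>0$. So $\mathbb E\|\Pi_n\|^q\ge(pc^qr^q)^n$, and $\theta(rI)\to0$. ∎

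### A.4 Proof of Lemma 4

The proof uses a logarithmic bound on the steps as in Défossez et al. (2022), and an auxiliary potential in the spirit of Wang et al. (2023).

Assume $\beta_2\ge\max(\beta,\frac12)$, and put $\gamma_t=1/\tau_t$ and $P_0=P_{\max}$. Write $P_{t,i}$ for the diagonal entries and $\Delta P_{t,i}=P_{t,i}-P_{t-1,i}$. We have

$$v_t=(1-\gamma_t)v_{t-1}+\gamma_tg_t^2,\qquad 1-\beta_2\le\gamma_t\le\tfrac1t+1-\beta_2,\qquad\Delta P_{t,i}\le3\gamma_tP_{t-1,i}. \tag{6}$$

**Pathwise bounds.** Fix $\vartheta\in(\beta,1)$ and define

$$\nu_t=1+\sum_{k\le t}\vartheta^{t-k}|P_kg_k|^2,\qquad z_t=x_t-\frac\beta{1-\beta}m_t,\qquad h_{t,i}=\mathbb E_a\big[a_i^2\langle a,z_t\rangle^2\big].$$

Since $P_{t,i}/P_{k,i}\le\sqrt{1+t-k}\,\beta_2^{-(t-k)/2}$, the Cauchy–Schwarz inequality gives, for either momentum,

$$|m_t|^2\le C\nu_t\le C\tau_t. \tag{7}$$

Also $\nu_{t-j}\le\vartheta^{-j}\nu_t$, so $|x_t-x_{t-j}|\le Cj\vartheta^{-j/2}\sqrt{\nu_t}$ and $|z_t-z_{t-1}|^2\le C\nu_t$.

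The $L^2$ and $L^\infty$ norms of $a_i\langle a,z\rangle$ are seminorms in $z$ with the same kernel, so they are equivalent. Moreover, $\mathbb E(H_1z)_i^2\ge b^{-1}\mathbb E[a_i^2\langle a,z\rangle^2]$. Writing $\mathbb E_{t-1}$ for conditional expectation given the past, we obtain

$$|\partial_if(z_{t-1})|^2+g_{t,i}^2+\tilde m_{t-1,i}^2\le C(h_{t-1,i}+\nu_{t-1}),\qquad h_{t-1,i}\le C(\mathbb E_{t-1}g_{t,i}^2+\nu_{t-1}). \tag{8}$$

**Descent.** Set $\tilde m_t=0$ for outer momentum. In both cases,

$$z_t-z_{t-1}=-P_{t-1}g_t-\Delta P_t\Big(g_t+\frac\beta{1-\beta}\tilde m_{t-1}\Big)-\frac{\beta^t}{1-\beta^t}m_t .$$

Let $Q_t=\sum_ih_{t-1,i}|\Delta P_{t,i}|$. By (7), $|z_t|$ and $|m_t|$ grow at most polynomially, so the last term contributes $O(1)$ to the inner product with $\nabla f(z_{t-1})$. By (8),

$$f(z_t)-f(z_{t-1})\le-\langle\nabla f(z_{t-1}),P_{t-1}g_t\rangle+C(Q_t+\nu_t).$$

The conditional mean of the inner product is at least $\frac12\langle\nabla f(x_{t-1}),P_{t-1}\nabla f(x_{t-1})\rangle-C\nu_{t-1}$. We also have $|g_t|^2\le C(|\nabla f(x_{t-1})|^2+1)$ and $P_{t-1,i}\ge c/\sqrt{S_t}$. With $e_t=(1+|g_t|^2)/\sqrt{S_t}$, it follows that

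$$c\,\mathbb Ee_t\le\mathbb E[f(z_{t-1})-f(z_t)]+C\,\mathbb E[Q_t+\nu_t]. \tag{9}$$

**Bounding $Q_t$.** Let $F_t=\sum_ih_{t,i}P_{t,i}$. Use (6), the bound $h_{t,i}-h_{t-1,i}\le C(\sqrt{h_{t-1,i}\nu_t}+\nu_t)$, and Young's inequality. For any $\delta>0$,

$$Q_t\le F_{t-1}-F_t+\sum_i(\delta P_{t-1,i}^2+6\gamma_tP_{t-1,i})h_{t-1,i}+C_\delta\nu_t .$$

For $k\in\{1,2\}$, the two inequalities in (8) give

$$\mathbb E\sum_iP_{t-1,i}^kh_{t-1,i}\le C\,\mathbb E\Big[\sum_iP_{t,i}^kg_{t,i}^2+Q_t+\nu_t\Big].$$

For $k=2$, the sum on the right is at most $\nu_t$. When $\delta$ and $\gamma_t$ are small, we can absorb the resulting multiples of $\mathbb EQ_t$ to get

$$\mathbb EQ_t\le2\mathbb E[F_{t-1}-F_t]+C\,\mathbb E\Big[\nu_t+\gamma_t\sum_iP_{t,i}g_{t,i}^2\Big]. \tag{10}$$

For $\beta_2$ near $1$, this covers all $t$ beyond a constant. For the remaining $t$ every quantity is bounded, so (10) holds after enlarging $C$.

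Next, put $D_{t,i}=\log(1+v_{t,i}/\epsilon^2)$. The recursion for $v_t$ gives

$$(P_{t,i}g_{t,i})^2\le\alpha^2\tau_t(D_{t,i}-D_{t-1,i})+C,\qquad\gamma_tP_{t,i}g_{t,i}^2\le2\alpha\big(\sqrt{v_{t,i}}-(1-\gamma_t)\sqrt{v_{t-1,i}}\big).$$

Since $\tau_t$ increases, $\sum_{t\le T}\tau_t(D_{t,i}-D_{t-1,i})\le\tau_TD_{T,i}$. Summing (9) and (10) therefore yields

$$\sum_{t\le T}\mathbb Ee_t\le C\,\mathbb E\Big[T+\tau_T\log S_T+\sqrt{S_T}+\sum_{t\le T}\gamma_t\sqrt{S_{t-1}}\Big]. \tag{11}$$

**Closing the estimate.** Fix any finite horizon. Let $B\ge1$ be the least number such that $\sum_{t\le T}\mathbb Ee_t\le BT$ for every $T$ up to that horizon. Iterating $\sqrt{S_t}\le\sqrt{(1-\gamma_t)S_{t-1}}+\gamma_te_t$ gives

$$\sqrt{S_t}\le\sum_{k\le t}\frac{\beta_2^{(t-k)/2}e_k}{\sqrt{\tau_k\tau_t}}.$$

Summation by parts and $\tau_k\ge k\tau_T/T$ show that $\sum_{k\le T}\mathbb Ee_k/\sqrt{\tau_k}\le2BT/\sqrt{\tau_T}$. Splitting the sum at $t-k=\tau_T$ and using (6) shows that $\sum_{t=k}^T\beta_2^{(t-k)/2}\tau_t^{-1/2}\le C\sqrt{\tau_T}$. Hence

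$$\mathbb E\sqrt{S_T}\le2BT/\tau_T,\qquad\sum_{t\le T}\mathbb E\sqrt{S_t}\le CBT. \tag{12}$$

Insert (12) into (11), using Jensen's inequality for the logarithm and summation by parts for the last sum:

$$\frac1T\sum_{t\le T}\mathbb Ee_t\le C(1+\log B)+\frac{CB}T\sum_{t\le T}\gamma_t .$$

By (6), the last term is at most $B/2$ when $T$ exceeds a constant and $\beta_2$ is near $1$. For smaller $T$ the left side is bounded. Thus $B\le C(1+\log B)+B/2$, so $B$ is bounded independently of the horizon. The lemma follows from (12). ∎

## B Proof of Theorem 1

**Localization.** By Lemma 4, $\mathbb E\sqrt{S_t}\le C$ at each of the times $t=T_K$, $T$ and $T+1$ in all late runs, with $C$ independent of $K$. For the EMA, this is the only use of the randomness of $T$. All other estimates are conditional on $T$ and uniform in it.

Let $t_M$ be the first $t\ge T_K$ such that $\|v_t\|_1>M$, or $|w_t|^2>M\tau$, or $t=T+1$. We claim that

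$$\lim_{M\to\infty}\limsup\Pr(t_M\le T)=0. \tag{13}$$

First, $v_t\le2Kv_T$ for $T_K\le t\le T$, and $|m_t|^2\le C\tau$ by (7). It remains to consider the first such time with $|\pi x_t|^2>M\tau/2$. There $|\mathbb E_tg_{t+1}|\ge c|\pi x_t|$ and $|g_{t+1}|\le C|\pi x_t|$. So, with conditional probability at least $c$, we have $|g_{t+1}|^2\ge cM\tau$, which forces $\|v_{T+1}\|_1\ge cM/K$. Markov's inequality proves (13).

Call the times $T_K\le t<t_M$ *admissible*. From now on, constants may depend on $K$ and $M$. At admissible times, $P_t$ lies in a fixed compact set $\mathcal P$ of positive diagonal matrices.

**Pieces.** For inner momentum, $\tilde m_t\in V$, so

$$\pi m_t=\beta\bar P_t\bar P_{t-1}^{-1}\pi m_{t-1}+(1-\beta)\bar P_tg_t .$$

For outer momentum the factor $\bar P_t\bar P_{t-1}^{-1}$ is absent. In either case $|w_t|\le C(|w_{t-1}|+\sigma)$ between admissible times. If $P_{t-1}$ and $P_t$ are close enough to $P$ and $t$ is large, the true step is a step of a $\delta$-chain at $P$.

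Assign to each $P\in\mathcal P$ one or two regular exponents. Choose a ball around $P$ so small that Lemma 2 applies, for these exponents, to steps within the ball of twice the radius. Finitely many of the smaller balls cover $\mathcal P$.

A *piece* begins by selecting a smaller ball that contains $P_t$. It lasts until just before $P_t$ leaves the doubled ball, and then the next piece begins. On a piece, $w_t$ agrees with a $\delta$-chain at the center of the ball: from the exit step onward, continue the chain by (2). Lemma 2 therefore applies conditionally at the start of each piece.

By (6), the total variation of $P_t$ over the window is at most $C(1+\sum_{t\in W_K}\gamma_t)\le C$. Each completed piece uses a fixed amount of variation. Hence *the number of pieces is bounded by a deterministic constant*. The same construction applies to any compact subset of $\mathcal P$.

**The bounds.** Apply Lemma 2(i), or Lemma 2(ii) with $U=\sqrt{M\tau}$. In either case, the admissible part of a piece with regular exponent $q$ satisfies

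$$\mathbb E\sum_{t\in\text{piece}}|w_t|^q\le C(\tau^{q/2}+\tau\sigma^q). \tag{14}$$

Choose every exponent in $(2p,2p')$. Markov's inequality gives, uniformly over positive $u\in[\sigma^2,\tau]$,

$$\mathbb E\,\#\{\text{admissible }t:\max(|w_t|^2,f(x_t))>u\}\le C\big(\tau(\sigma^2/u)^p+(\tau/u)^{p'}\big). \tag{15}$$

With (13), this proves the bound on $N(u)$. For the median, take $u=M'(\sigma^2+\tau^{-r})$ and $p'<1/(1+r)$. The right side of (15) is then at most $C\tau M'^{-p}+o(\tau)$, and $M'$ may be arbitrarily large.

Finally, $f(x_t)\le C\,\mathbb E_t|g_{t+1}|^2$. The sum of $|g_{t+1}|^2$ over admissible $t$ is at most $C\tau$: the bound on $v_{t_M-1}$ controls all terms but the last, and the bound on $w_{t_M-1}$ controls the last. This gives $\sum_{t\in W_K}\ell_t=O_P(\tau)$. ∎

## C Proof of Theorem 2

Put $R=\tau/\sigma^2$, so that $R^{\theta^*/2}=\tau^{1+o(1)}$. By Lemma 3, there is $c_0>0$, independent of $K$ and $M$, such that

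$$\|v_t\|_1\le c_0\quad\Longrightarrow\quad\theta(P_t)<\theta^*-c_0. \tag{16}$$

Let $\mathcal E$ be the event that $t_M=T+1$ and $\|v_{T_{K/2}}\|_1\le c_0K/16$. The second condition fails with probability at most $C/\sqrt K$, with $C$ independent of $K$. Taking $K\ge4$ large and then $M$ large, we have $\Pr(\mathcal E)\ge1-\eta/2$ in late runs. On $\mathcal E$,

$$\|v_t\|_1\le\frac{c_0}2+\frac3\tau\sum_{T_{K/2}<k\le t}|g_k|^2\qquad(T_2\le t\le T). \tag{17}$$

Below, "with high probability" means on $\mathcal E$ outside an event of probability $o(1)$. Expectations are not conditioned on $\mathcal E$. Fix a small $\omega<\min(c_0,\theta^*/3,\eta/2)$.

**Step 1: little time is spent beyond the edge.** For centers with $\theta(P)<\theta^*-\omega/2$, choose a regular $q\in(\theta(P),\theta^*-\omega/2)$. For all other centers, shrink the ball until $\theta>\theta^*-\omega$ on its double. By Lemma 2(ii) with $U=\sqrt{M\tau}$, the admissible part of a piece of the first kind has expected length at most $CR^{q/2}\le\tau^{1-2c}$. So, with high probability, at most $\tau^{1-c}$ admissible times have $\theta(P_t)\le\theta^*-\omega$. This is the first half of (b).

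**Step 2: the normalizer is replenished.** By Step 1 and (16), with high probability some $t\in W_2$ has $\|v_t\|_1>c_0$. Then (17) gives

$$\sum_{t\in W_K}|g_t|^2\ge c_0\tau/6. \tag{18}$$

Since $|g_t|^2\le C(\ell_t+\sigma^2)$ and $\sigma\to0$, we get $\sum_{t\in W_K}\ell_t\ge c\tau$.

**Step 3: a few gradients dominate.** Suppose $\kappa>0$. Fix $q'\in(\theta^*,2)$, and choose all regular exponents $q$ in $(\theta^*,q')$. Then $\tau\sigma^q=o(\tau^{q/2})$. Since $|w_t|^2\le M\tau$ at admissible times, (14) gives

$$\mathbb E\sum_{t\text{ admissible}}|g_{t+1}|^{q'}\le C\tau^{q'/2}.$$

Hence, on $\mathcal E$ and outside an event of probability $\eta/4$, the $i$-th largest value of $|g_t|^2$ in $W_K$ is at most $C\tau i^{-2/q'}$ for every $i$. This sequence is summable. By (18), a fixed number $J$ of terms carry a fraction $1-\eta$ of the sum. The largest term, and the corresponding loss, are at least $c\tau$. This completes (c).

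**Step 4: the edge is reached with a small state.** Let $t_1$ be the first admissible time with $\theta(P_t)\ge\theta^*-\omega$ and $|w_t|^2\le\sqrt\tau$. By Step 1 and (15), used with $p=\frac12$ and $p'=1$, only $o_P(\tau)$ admissible times fail these conditions. So $t_1\le T_{K/2}$ with high probability.

Let $t_2$ be the first $t\ge t_1$ with $\theta(P_t)\le\theta^*+\omega$. We cap both $t_1$ and $t_2$ at $t_M$. Split $[t_1,t_2)$ into pieces centered in the compact set $\{P\in\mathcal P:\theta(P)\ge\theta^*+\omega\}$, all with the exponent $q=\min(2,\theta^*+\omega/2)$.

Apply Lemma 2(i) to these pieces in turn. Their number is bounded, and passing from one to the next multiplies $|w_t|+\sigma$ by at most a constant. Hence

$$\mathbb E\sum_{t_1\le t<t_2}|w_t|^q\le C(\tau^{q/4}+\tau\sigma^q)=o(\tau^{q/2}).$$

The last equality uses $q>\theta^*$ if $\kappa>0$, and $\sigma\to0$ if $\kappa=0$. Since $q\le2$, we have $\sum|w_t|^2\le(\sum|w_t|^q)^{2/q}$. Therefore

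$$\sum_{t_1\le t<t_2}\big(|w_t|^2+|g_{t+1}|^2\big)=o_P(\tau). \tag{19}$$

If $t_2>T_2$, then (16), (17) and (19) give $\theta(P_{T_2})<\theta^*$ with high probability, contrary to the definition of $t_2$. So $t_2\le T_2$ with high probability.

Either $t_2=t_1$, or (19) shows that $P_{t_2}-P_{t_2-1}=o_P(1)$. The function $\min(\theta,3)$ is uniformly continuous on $\mathcal P$. Thus, on $\mathcal E$ we have $|w_{t_2}|^2=o_P(\tau)$, and with high probability $|\theta(P_{t_2})-\theta^*|\le\omega$.

**Step 5: the visit to the edge is long.** Cover $\{P\in\mathcal P:|\theta(P)-\theta^*|\le\omega\}$ by balls centered in this set, with $|\theta-\theta^*|\le2\omega$ on their doubles. Assign to each center the exponent $q_-=\theta^*-2\omega$ and a regular exponent $q_+\in(\theta^*+\omega,\theta^*+2\omega)$. Start a piece at $t_2$, and let $\hat w$ be its $\delta$-chain. Put

$$L=\lfloor R^{q_-/2}/\log\tau\rfloor=\tau^{1-(1+\kappa)\omega+o(1)}.$$

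By Lemma 2(i), the conditional mean of $\sum_{t=t_2}^{t_2+L}|\hat w_t|^{q_-}$ is at most $C(|w_{t_2}|^{q_-}+L\sigma^{q_-})=o_P(\tau^{q_-/2})$. Since $q_-<2$, the sum of $|\hat w_t|^2$ over these steps is $o_P(\tau)$.

The squared gradients therefore sum to $o_P(\tau)$ up to time $t_2+L$ or the exit step, inclusive, whichever comes first. As $L=o(\tau)$, the preconditioner moves by only $o_P(1)$ over this period. With high probability there is no exit within $L$ steps. Since $t_2+L<T$, this proves the second half of (b) for small $\omega$.

**Step 6: counting spikes.** Fix $s\in(0,1)$ and let $u=\sigma^2R^s$. The identity $m_t=(1-\beta^t)(x_{t-1}-x_t)$ gives $|w_t|^2\le C_1\max(\ell_t,\ell_{t+1})$ for some $C_1\geq1$. Set $U^2=C_1u$.

Apply Lemma 2(ii) to $\hat w$ at time $t_2+1$, and again after each visit above level $U$. The conditional mean time between successive visits is at most $CR^{sq_+/2}$. By Markov's inequality, with high probability the number of visits in $(t_2,t_2+L]$ is at least

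$$\lfloor LR^{-sq_+/2}/\log\tau\rfloor\ge\tau^{1-s-2(1+\kappa)\omega-o(1)},$$

provided $\omega$ is small enough that the exponent is positive. By Step 5, these are visits of the true state. Each gives $\ell_t>u$ or $\ell_{t+1}>u$, so $N(u)$ is at least half their number.

For the upper bound, (15) with $p=\theta^*/2$ and $p'=p+\omega$ gives $N(u)\le\tau^{1-s+2(1+\kappa)\omega}$ with high probability.

Apply both bounds on a finite grid of values $s\in(0,1)$ with mesh at most $\eta/4$, taking $\omega$ small enough. Monotonicity of $N$, together with $N\le C\tau$, gives (a) for all $s\in[0,1-\eta]$. The total failure probability is at most $3\eta/4+o(1)$. ∎

## D Proof of Theorem 3

With $\sigma=0$ and outer momentum $\beta>0$, each step multiplies $w_t$ by a matrix whose inverse is uniformly bounded. Since $w_0\ne0$, we have $|w_t|\ge ce^{-Ct}$. By (7), we also have $|w_t|\le Ct^{3/2}$.

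By continuity and compactness, the expansion hypothesis persists for $\delta$-chains at $P_{\max}$ when $\delta$ is small. Over each $n$ steps, the logarithm of the norm of such a chain has a bounded increment with conditional mean at least $c$. Choose $c_0>0$ so that, at large times, true steps are $\delta$-chain steps as long as $\|v_t\|_1\le c_0$.

Start the chain $\hat w$ at time $T_{K_1}$. It follows the true state until $\|v_t\|_1$ exceeds $c_0$, and follows (2) from then on. Azuma's inequality gives, with probability tending to one,

$$\log|\hat w_T|\ge-CT_{K_1}+c(T-T_{K_1}).$$

For a large fixed $K_1$, the right side grows linearly in $T$, so $\hat w_T\ne w_T$. Hence some $t\in[T_{K_1},T]$ has $\|v_t\|_1>c_0$, and $\sum_{t\le T}|g_t|^2\ge c_0T/K_1$.

By Lemma 4, the terms with $t\le T_K$ contribute at most half of this lower bound, except with probability $C/\sqrt K$. This replaces (18). Step 3 of Appendix C now applies with any exponents $0<q<q'<2$, because $\sigma=0$, and gives all conclusions of Theorem 2(c).

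For each $\eta>0$, the event $\max_{t\in W_K}\ell_t\ge cT$ thus has probability at least $1-\eta$ for all large $T$. It therefore occurs for infinitely many $T$ with probability at least $1-\eta$. Letting $\eta\to0$ proves that $\limsup_tf(x_t)/t>0$ almost surely. ∎

**Verifying the expansion hypothesis.** Suppose $\langle a,a'\rangle\ge c_1>0$ and $|a|\le C_1$ on the support. There is then only one block at $P_{\max}$. Consider the cone

$$\mathcal C=\{x\in V:\langle a,x\rangle\ge c_1|x|/(2C_1)\text{ for all }a\text{ in the support}\}.$$

For nonzero $x\in\mathcal C$, the vector $Hx$ is a positive combination of features. Hence $|Hx|\ge c|x|$ and $\langle a,Hx\rangle\ge c_1|Hx|/C_1$. The frozen method at $P_{\max}$ reads

$$x_{t+1}=(1+\beta)x_t-\beta x_{t-1}-(1-\beta)(\alpha/\epsilon)H_{t+1}x_t.$$

If $\alpha/\epsilon$ is large, $\pm x_t\in\mathcal C$ and $|x_{t-1}|\le|x_t|$, then $\mp x_{t+1}\in\mathcal C$ and $|x_{t+1}|\ge2|x_t|$. The top Lyapunov exponent is therefore positive.

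For i.i.d. matrices that are bounded together with their inverses and have no common nontrivial invariant subspace, $n^{-1}\mathbb E\log|\Pi_nw|$ converges to the top exponent uniformly over unit vectors $w$ (Furstenberg & Kifer, 1983; see Benoist & Quint, 2016, Chapter 4). Irreducibility was proved in Appendix A.1, so the hypothesis of Theorem 3 holds.
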